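# Rate-Optimal Honest Confidence Sets for M-Estimators with Bounded Criteria and Polynomially Mixing Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how small a confidence set for the maximizer of a bounded, possibly discontinuous criterion can be, when the set must be valid for all stationary sequences with β-mixing coefficients at most $Kk^{-L}$, $L\ge1$. A sample splitting set is valid over this class at every sample size. We study it at any process that meets the mixing bound strictly and with a larger exponent, and under which the criterion is $L^1$ continuous, has a quadratic peak and has a regular variance modulus. Its diameter is of the order of the larger of two terms. One is set by the variance modulus, which need not be known. The other is the cost of episodes too rare to appear in the sample. Under two nondegeneracy conditions, no valid set has a diameter of smaller order at that same process. The lower bound rests on a new theorem: every stationary law with polynomial β-mixing exponent above one admits a small stationary tilt that keeps any smaller exponent. In the smooth, correctly specified maximum score model, sets that are asymptotically valid whenever $\beta(k)=o(k^{-L})$, and have cube root diameter at all finitely dependent laws, exist if and only if $L\ge2$.

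Keywords: Honest confidence sets, Cube root asymptotics, Absolute regularity, Maximum score estimator.

MSC: primary 62F25, secondary 62M10, 62F12.

## 1 Introduction

An M-estimator maximizes a sample average. If the summands are discontinuous in the parameter, it often converges more slowly than root $n$, as in the cube root theory of Kim and Pollard (1990). Caner (2006) studied these rates for β-mixing data, using the maximal inequality of Doukhan, Massart and Rio (1995), and left the limit law open. The practical purpose of a limit law is to supply confidence sets. This article asks directly which confidence sets exist when a polynomial mixing bound is all that is known about the dependence.

For independent data one can use subsampling (Delgado, Rodríguez-Poo and Wolf, 2001) or a reshaped bootstrap (Cattaneo, Jansson and Nagasawa, 2020). Seo and Otsu (2018) give limit laws and pointwise valid subsampling under exponential β-mixing, and leave uniform validity under dependence open. These methods use the rate of convergence, which polynomial mixing does not determine (Proposition 2 below). Takatsu and Kuchibhotla (2025) avoid the rate. They split the sample and compare the criterion at each candidate with its value at a pilot estimate, an idea related to Robins and van der Vaart (2006). They obtain adaptive diameter bounds, and coverage bounds for dependent data in terms of a signal to noise ratio or the error of a martingale normal approximation. Our confidence set is their construction, combined with blocking (Berbee, 1979; Yu, 1994) and the empirical Bernstein inequality of Maurer and Pontil (2009).

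The main contribution is to find the best possible diameter, up to constants, at each individual process that satisfies our assumptions. Require coverage for all stationary laws with $\beta(k)\le Kk^{-L}$, where $L\ge1$. Let the true law lie strictly inside this class, and let its population criterion have a quadratic peak. Suppose that increments of the criterion over a distance $\delta$ have uniform norm of order $\delta^\mu$, and that their normalized partial sums have standard deviation of order $\varphi(\delta)$. Under the precise forms of these conditions in Section 3, the optimal diameter is

$$\max\left\{\delta_n,\ n^{-L/\{(1+L)(2-\mu)\}}\right\},\qquad\text{where }\ \varphi(\delta_n)=n^{1/2}\delta_n^2 .$$

A single set attains this order without knowledge of $\varphi$. For maximum score $\mu=0$, and the second term exceeds $n^{-1/3}$ exactly when $L<2$.

The lower bound is the difficult part, because it must hold at a given process and not at a least favorable one that we are free to design. It requires a second stationary law that is close to the given one on $n$ observations, has a different maximizer, and obeys the mixing bound at every lag. For Markov chains one perturbs the transition kernel (Greenwood and Wefelmeyer, 1995). A recent preprint (arXiv:2612.30007) derives root-$n$ efficiency bounds for moment models without a dynamic model. Here the direction of the perturbation changes with $n$, its variance tends to zero, and a polynomial mixing bound must survive. Theorem 2 gives such a perturbation with no structural assumption on the process. To our knowledge it is new.

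The passage from two close laws to a bound on confidence sets is classical (Bahadur and Savage, 1956; Low, 1997). Benchmarks attached to an individual law are used by Cai, Low and Xia (2013). Herrera-Marín (2026) shows that honest intervals for branching ratios cannot adapt to lighter memory, which is akin to our second term.

Section 2 gives definitions. Section 3 contains the main results. Section 4 treats censored LAD and maximum score, and Section 5 concludes. All proofs are collected in the Appendix. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the $L^2$ norm. The letters $c,C$ denote positive constants that may change from line to line. Suprema and estimators are assumed measurable.

## 2 Basic Definitions for Mixing Data

Let $(W_i)_{i\in\mathbb Z}$ be strictly stationary, with values in a Borel subset $\mathcal W$ of a Euclidean space. The letters $P,Q$ denote laws of the whole sequence, and $Pu=E_Pu(W_1)$. Total variation distance is the supremum over events of the difference of probabilities. We write $\mathrm{TV}_n(P,Q)$ for this distance between the laws of $(W_1,\dots,W_n)$.

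**Definition 1.** (β-mixing). *For random elements $U,V$, $\beta(U,V)$ is the total variation distance between their joint law and the product of its marginals. We put $\beta_P(k)=\beta\big((W_i)_{i\le0},(W_i)_{i\ge k}\big)$.*

Three standard facts will be used.

(F1) Let $U_1,\dots,U_m$ be functions of successive stretches of the sequence that are at distance at least $k$ from each other. There are independent $U_1^*,\dots,U_m^*$, with $U_j^*$ distributed as $U_j$, which coincide with them outside an event of probability at most $(m-1)\beta_P(k)$ (Berbee, 1979).

(F2) If the laws of $(U,V)$ and $(U',V')$ are within $\eta$ in total variation, then $|\beta(U,V)-\beta(U',V')|\le3\eta$.

(F3) The coefficient does not increase under measurable maps of its arguments, and is subadditive over independent pairs. Also $|\mathrm{Cov}(U,V)|\le2\beta(U,V)$ if $|U|,|V|\le1$.

If $u$ is bounded and $\sum_k\beta_P(k)<\infty$, the long-run variance
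$$\sigma^2(u)=\lim_{m\to\infty} m^{-1}\mathrm{Var}_P\sum_{i=1}^m u(W_i)$$
exists by (F3).

**Definition 2.** (Mixing class). *For $L\ge1$ and $K>0$, $\mathcal B(L,K)$ is the set of all stationary laws $Q$ with $\beta_Q(k)\le Kk^{-L}$ for every $k\ge1$. A law $P$ is interior if $\sup_kk^L\beta_P(k)<K$ and $\beta_P(k)=O(k^{-L'})$ for some $L'>L$.*

Let $f_\tau=f(\cdot,\tau)$, $\tau\in\Upsilon\subset\mathbb R^p$, be the criterion. Put $S_Q(\tau)=Qf_\tau$, and let $\Upsilon^*(Q)$ be the set of maximizers of $S_Q$. Fix $\alpha\in(0,1/2)$.

**Definition 3.** (Honesty). *A set $C_n$ computed from $W_1,\dots,W_n$ is honest over $\mathcal B(L,K)$ if*
$$\inf_{Q\in\mathcal B(L,K)}\ \inf_{\tau\in\Upsilon^*(Q)}Q(\tau\in C_n)\ge1-\alpha .$$
*A sequence of sets is asymptotically honest if the lower limit of the left side is at least $1-\alpha$.*

## 3 Confidence Sets for Parametric Extremum Estimators

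Coverage needs only the first of the following assumptions. The others concern the particular law $P$ at which the diameter is evaluated.

**Assumption A.1.** *$\Upsilon$ is compact and $f$ is bounded. For known $B>0$ and $\mu\in[0,1]$, and with $0^0=1$,*
$$|f(w,\tau)-f(w,\tau')|\le B\|\tau-\tau'\|^\mu\quad\text{for all }w,\tau,\tau'.$$

**Assumption A.2.** *For some $\nu>0$, $\ E_P\sup_{\|\tau'-\tau\|\le\delta}|f(W_1,\tau')-f(W_1,\tau)|\le C\delta^\nu$ for all $\tau$ and $\delta>0$.*

**Assumption A.3.** *For some $\tau_0\in\Upsilon$ and $c_1,c_2>0$,*
$$c_1\|\tau-\tau_0\|^2\le S_P(\tau_0)-S_P(\tau)\le c_2\|\tau-\tau_0\|^2\quad\text{on }\Upsilon.$$

**Assumption A.4.** *For all $m,\tau,\tau'$ with $\tau\ne\tau'$,*
$$\mathrm{Var}_P\sum_{i=1}^m\{f(W_i,\tau)-f(W_i,\tau')\}\le m\,\varphi(\|\tau-\tau'\|)^2 .$$
*Here $\varphi>0$, $\varphi(\delta)/\delta^{a_1}$ is nondecreasing and $\varphi(\delta)/\delta^{a_2}$ is nonincreasing, for some $0<a_1\le a_2<2$.*

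**Assumption A.5.** *For some $c_3>0$ and every small $\delta$ there is $\tau_\delta\in\Upsilon$ with $\|\tau_\delta-\tau_0\|\le\delta$ and $\sigma(f_{\tau_\delta}-f_{\tau_0})\ge c_3\varphi(\delta)$.*

**Assumption A.6.** *For some $c_4>0$ and every small $\delta$ there are $\tau_\delta'\in\Upsilon$ with $\|\tau_\delta'-\tau_0\|\le\delta$ and a probability law $R_\delta$ on $\mathcal W$, such that $\tau\mapsto R_\delta f_\tau$ is continuous and*
$$R_\delta(f_{\tau_\delta'}-f_\tau)\ge c_4\delta^\mu\quad\text{whenever }\|\tau-\tau_0\|\le c_4\delta .$$

Discontinuous criteria have $\mu=0$. A.2 is weaker than the $L^{2k}$ continuity in Caner (2006). A.3 holds at a well separated interior maximum with a nonsingular Hessian. A.4 measures the modulus by the variance of partial sums instead of an $L^{2r}$ norm. A.5 and A.6 are used only for the lower bound. They say that the orders $\varphi(\delta)$ and $\delta^\mu$ are attained.

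**Definition 4.** (The rate $d_n$). *Let $\delta_n$ solve $\varphi(\delta_n)=n^{1/2}\delta_n^2$, and put*
$$\zeta_n=n^{-L/\{(1+L)(2-\mu)\}},\qquad d_n=\max(\delta_n,\zeta_n).$$

We now define the confidence set. Let $n_1=\lfloor n/2\rfloor$, and let $\tilde\tau$ maximize $n_1^{-1}\sum_{i\le n_1}f(W_i,\tau)$ to within $n^{-2}$. For a block length $q$, put $m=\lfloor n/(4q)\rfloor$ and, for $j\le m$,
$$H_j=\{n_1+(2j-1)q+1,\dots,n_1+2jq\},\qquad \xi_j(\tau)=\sum_{i\in H_j}\{f(W_i,\tilde\tau)-f(W_i,\tau)\}.$$
Let $\bar\xi(\tau)$ be the mean of the $\xi_j(\tau)$, and $V(\tau)=(m-1)^{-1}\sum_j\{\xi_j(\tau)-\bar\xi(\tau)\}^2$. Define
$$\hat C_n=\left\{\tau:\ \bar\xi(\tau)\le\Big(\frac{2V(\tau)\log(4/\alpha)}{m}\Big)^{1/2}+\frac{14\,qB\|\tau-\tilde\tau\|^\mu\log(4/\alpha)}{3(m-1)}\right\},\tag{1}$$
with $\hat C_n=\Upsilon$ if $m<2$. Its size is controlled by a maximal inequality.

**Lemma 1.** *Assume A.1–A.4 and $\beta_P(k)=O(k^{-L'})$ for some $L'>L$. Let $q\asymp n^{1/(1+L)}$, and let $H_1,\dots,H_m$ be any nonrandom disjoint intervals in $[1,n]$ of length at least $q$. Put*
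$$\eta_j(\tau)=\sum_{i\in H_j}\{(f_\tau-f_{\tau_0})(W_i)-P(f_\tau-f_{\tau_0})\},\qquad\rho(\tau)=\max(\|\tau-\tau_0\|,d_n).$$
*Then, for $\max(a_2,1)<\gamma<2$,*
$$\sup_{\tau\in\Upsilon}\frac{|\sum_j\eta_j(\tau)|+\{\sum_j\eta_j(\tau)^2\}^{1/2}}{n\,d_n^{2-\gamma}\rho(\tau)^\gamma}=O_P(1).$$

**Theorem 1.** *Assume A.1.*

*(i) For every stationary $Q$ and $\tau\in\Upsilon^*(Q)$, $\ Q(\tau\in\hat C_n)\ge1-\alpha/2-m\beta_Q(q)$. Hence, with $q=\lceil\{Kn/(2\alpha)\}^{1/(1+L)}\rceil$, the set $\hat C_n$ is honest over $\mathcal B(L,K)$ for every $n$.*

*(ii) If $q\asymp n^{1/(1+L)}$, $P$ satisfies A.2–A.4 and $\beta_P(k)=O(k^{-L'})$ for some $L'>L$, then*
$$\sup_{\tau\in\hat C_n}\|\tau-\tau_0\|=O_P(d_n).$$

The lower bound uses two perturbations of $P$, one for each term of $d_n$. The first moves the mean of a function $g$ by a fraction of its standard error.

**Theorem 2.** *Let $L\ge1$, and let $P$ be stationary with $\beta_P(k)=O(k^{-L'})$ for some $L'>L$. For every $\varepsilon\in(0,1)$ there is $h>0$ such that the following holds for every $c>0$ and all $n\ge n_0(c)$. Suppose that $|g|\le1$, $Pg=0$, $s\ge cn^{1/(1+L)}$ and*
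$$\mathrm{Var}_P\sum_{i=1}^mg(W_i)\le ms^2/n\quad\text{for all }m.$$
*Then there is a stationary law $Q$, whose marginal is absolutely continuous with respect to that of $P$, such that:*

*(a) $\beta_Q(k)\le\beta_P(k)+\varepsilon k^{-L}$ for all $k\ge1$;*

*(b) $\mathrm{TV}_n(P,Q)\le\varepsilon$;*

*(c) $Qg\ge(h/s)\{\sigma^2(g)-\varepsilon s^2/n\}$;*

*(d) $|Qu-Pu|\le2hvn^{-1/2}$ for every bounded $u$ and $v\ge0$ with $\mathrm{Var}_P\sum_{i\le m}u(W_i)\le mv^2$ for all $m$.*

The second perturbation inserts long episodes that the sample is unlikely to meet.

**Lemma 2.** *Let $P$ be stationary, $R$ a probability law on $\mathcal W$, $\varepsilon\in(0,1)$ and $0<\pi\le\varepsilon n^{-L/(1+L)}/4$. There is a stationary $Q$ with $Qu=(1-\pi)Pu+\pi Ru$ for all bounded $u$, with $\mathrm{TV}_n(P,Q)\le\varepsilon$, and with*
$$\beta_Q(k)\le\beta_P(k)+\varepsilon k^{-L}1_{\{k\le n^{1/(1+L)}\}}.$$

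These lead to the main theorem.

**Theorem 3.** *Let $P$ be an interior law of $\mathcal B(L,K)$, and assume A.1–A.6. For every $\varepsilon>0$ there are $c>0$ and, for large $n$, laws $Q_n\in\mathcal B(L,K)$ such that $\mathrm{TV}_n(P,Q_n)\le\varepsilon$ and $\Upsilon^*(Q_n)$ is nonempty and at distance at least $cd_n$ from $\tau_0$. Every asymptotically honest sequence $C_n$ therefore satisfies*
$$\liminf_{n\to\infty}P(\operatorname{diam}C_n\ge c\,d_n)\ge1-2\alpha-\varepsilon .$$
*A.6 is not needed if $\zeta_n=O(\delta_n)$, and A.5 is not needed if $\delta_n=O(\zeta_n)$.*

When Theorems 1 and 3 both apply, we say that the *optimal diameter at $P$* is of order $d_n$.

**Remarks.**

1. The set (1) uses $B,\mu,L,K$ but not $\varphi$, and it needs no limit law. The competitor $C_n$ in Theorem 3 may be designed with full knowledge of $P$. It still cannot improve on (1) at $P$ by more than a constant factor.

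2. Theorem 3 also limits estimation. Under one of $P$ and $Q_n$, any estimator misses every maximizer by $cd_n/2$ with probability at least $(1-\varepsilon)/2$. The proof of Theorem 1 shows that the M-estimator has error $O_P(d_n)$.

3. The results concern orders, not constants. Laws whose mixing exponent is exactly $L$ are covered by $\hat C_n$, but we do not determine the optimal diameter at them. A.4 and A.5 together exclude laws whose long-run variance modulus is of smaller order than that of finite sums.

4. In Theorem 3 the parameter is defined as a maximizer, and $Q_n$ need not satisfy A.3 or a structural model. Proposition 3 shows that for maximum score the term $\zeta_n$ persists within a smooth, correctly specified model.

## 4 Two Classes of Functions

We take one example with $\mu=1$ and one with $\mu=0$. In both, $\Upsilon$ is compact and $\tau_0$ is an interior point.

### 4.1 Lipschitz Functions: LAD Estimator for Censored Regression

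In the model of Powell (1984), $y_i=\max(x_i'\tau_0+u_i,0)$, and we take $f(W_i,\tau)=|y_i|-|y_i-\max(x_i'\tau,0)|$.

**Assumption B.1.** *$\|x_i\|\le B$, $P(x_i'\tau_0=0)=0$, and $E[x_ix_i'1_{\{x_i'\tau_0>0\}}]$ is nonsingular.*

**Assumption B.2.** *Given $x_i$, the error $u_i$ has median zero and a density that is bounded, and bounded away from zero near the origin, uniformly in $x_i$.*

**Assumption B.3.** *The long-run covariance matrix of $\mathrm{sign}(u_i)x_i1_{\{x_i'\tau_0>0\}}$ is not zero.*

**Proposition 1.** *Let $L\ge1$. At every interior law of $\mathcal B(L,K)$ satisfying B.1–B.3, the optimal diameter is of order $n^{-1/2}$.*

Here honesty over the mixing class costs nothing in rate. The next example behaves differently.

### 4.2 Discontinuous Functions: Maximum Score Estimator

In the model of Manski (1985), with one coefficient normalized, $y_i=1_{\{z_i+x_i'\tau_0+u_i\ge0\}}$ and $u_i$ has conditional median zero. The criterion is
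$$f(W_i,\tau)=(2y_i-1)1_{\{z_i+x_i'\tau\ge0\}}.$$
Thus $B=1$, $\mu=0$ and $\zeta_n=n^{-L/(2L+2)}$. We call a stationary law *regular* if its marginal satisfies the following.

**Assumption C.1.** *$x_i$ is bounded and $Ex_ix_i'$ is nonsingular.*

**Assumption C.2.** *Given $x_i=x$, the pair $(y_i,z_i)$ has a density $p_y(z|x)$. Both $p_y$ and $\partial_zp_y$ are bounded, and continuous in $z$.*

**Assumption C.3.** *The difference $D=p_1-p_0$ satisfies $(z+x'\tau_0)D(z|x)\ge0$. For some $c_0>0$, we have $\partial_zD\ge c_0$ and $p_0+p_1\ge c_0$ whenever $|z+x'\tau_0|\le c_0$.*

The sign condition in C.3 expresses the median restriction, so regular laws are correctly specified.

**Proposition 2.** *Let $L'>L\ge1$.*

*(i) At every regular law with $\beta_P(k)=O(k^{-L'})$, the honest set of Theorem 1 has diameter $O_P(n^{-L'/(3L'+1)}+n^{-L/(2L+2)})$.*

*(ii) Suppose in addition that $P$ is interior, that $L'>2$, and that the conditional densities of $(z_1,z_{1+k})$ given $(x_1,x_{1+k})$ are bounded uniformly in $k\ge1$. Then the optimal diameter at $P$ is of order $n^{-1/3}+n^{-L/(2L+2)}$.*

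*(iii) For every regular marginal there is a stationary law with that marginal and $\beta_P(k)=O(k^{-L'})$, interior for large $K$, at which the optimal diameter is of order $n^{-L'/(3L'+1)}+n^{-L/(2L+2)}$.*

The law in (iii) shows that polynomial mixing alone does not give the modulus $\delta^{1/2}$ behind the cube root rate in Proposition 2 of Caner (2006). Part (ii) includes independent data. For $L<2$ it says that honest sets are wider than $n^{-1/3}$ even there.

This loss remains if coverage is required only law by law, and only in the correctly specified model. Call $P$ *finitely dependent* if $\beta_P(k)=0$ for some $k$. Call $C_n$ *pointwise valid at exponent $L$* if $\liminf_nP(\tau_0\in C_n)\ge1-\alpha$ for each regular $P$ with $\beta_P(k)=o(k^{-L})$.

**Proposition 3.** *Let $L\ge1$.*

*(i) With $q=\lceil n^{1/(1+L)}\rceil$, the set (1) is pointwise valid at exponent $L$. Its diameter is $O_P(n^{-1/3}+n^{-L/(2L+2)})$ at every finitely dependent regular law.*

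*(ii) No sequence that is pointwise valid at exponent $L$ has diameter $o_P(n^{-L/(2L+2)})$ at every finitely dependent regular law.*

*Hence pointwise valid sets with diameter $O_P(n^{-1/3})$ at all these laws exist if and only if $L\ge2$.*

Part (ii) applies to every method, including subsampling and the bootstrap with data-driven tuning.

## 5 Conclusion

For bounded criteria, and at interior laws satisfying A.1–A.6, the optimal order of an honest confidence set is fixed by two quantities. They are the variance modulus of the actual process and the mixing exponent against which protection is required. One sample splitting set attains this order at all such laws. Unbounded criteria, laws on the edge of the mixing class and optimal constants remain open.

## Appendix

**Proof of Lemma 1.** Put $r=\lfloor q/\log^2n\rfloor$. Divide each $H_j$ into pieces of length between $r$ and $2r$, and number all pieces consecutively. Since $n\beta_P(r)/r\to0$, (F1) shows that, with probability tending to one, the odd pieces and the even pieces each coincide with a family of independent pieces.

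Fix one such family and signs $e=(e_1,\dots,e_m)$. Let $Z_e(\tau)$ be the contribution of this family to $\sum_je_j\eta_j(\tau)$. We claim that, for $d_n\le\delta\le C$ and uniformly in $e$,
$$E\sup_{\|\tau-\tau_0\|\le\delta}|Z_e(\tau)|\le C\{n^{1/2}\varphi(\delta)+q\delta^\mu\}.\tag{2}$$

For $0\le l\le l^*=\lceil(2/\nu)\log_2n\rceil$, take a $2^{-l}\delta$-net of the ball with at most $C2^{lp}$ points, the first net being $\{\tau_0\}$. Link each point of net $l$ to a nearest point of net $l-1$. The increment of $Z_e$ along a link is a sum of independent centered terms bounded by $Cr\delta^\mu$. By A.4 its variance is at most $n\varphi(2^{1-l}\delta)^2$. Bernstein's inequality bounds the expected largest increment at level $l$ by
$$C\{(nl)^{1/2}2^{-la_1}\varphi(\delta)+lr\delta^\mu\}.$$
The sum over $l\le l^*$ is within the right side of (2).

For $\tau$ in the last net, let $F_\tau$ be the supremum of $|f_{\tau'}-f_\tau|$ over $\|\tau'-\tau\|\le2^{-l^*}\delta$. Then $F_\tau\le B\delta^\mu$, and $PF_\tau\le Cn^{-2}$ by A.2. For these $\tau'$, $|Z_e(\tau')-Z_e(\tau)|$ is at most $nPF_\tau$ plus the sum of $F_\tau$ over the family. By Bernstein's inequality, the expected maximum of this bound over the net is at most $C(n^{-1}+r\delta^\mu\log n)$. As $\delta\ge1/n$, (2) follows.

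At $\delta=2^ld_n$, the right side of (2) is at most $C2^{l\max(a_2,1)}nd_n^2$. Summing over dyadic shells gives
$$E\sup_\tau\frac{|Z_e(\tau)|}{nd_n^{2-\gamma}\rho(\tau)^\gamma}\le C$$
uniformly in $e$. Taking all $e_j=1$ handles $\sum_j\eta_j$. For the sum of squares, average over independent random signs and use Khintchine's inequality, $(\sum_j\eta_j^2)^{1/2}\le\sqrt3\,E_e|\sum_je_j\eta_j|$. ■

**Proof of Theorem 1.** (i) Theorem 4 of Maurer and Pontil (2009) states the following. If $Z_1,\dots,Z_m$ are iid in $[0,1]$ with sample variance $V$, then with probability at least $1-a$,
$$EZ_1-\bar Z\le\Big(\frac{2V\log(2/a)}{m}\Big)^{1/2}+\frac{7\log(2/a)}{3(m-1)}.$$
By (F1), at a cost of $m\beta_Q(q)$ we may take the first $n_1$ observations and the $m$ blocks to be independent. Given $\tilde\tau$, the $\xi_j(\tau)$ are then iid and bounded by $b=qB\|\tau-\tilde\tau\|^\mu$. Their mean is nonpositive when $\tau\in\Upsilon^*(Q)$. If $b=0$ then $\tau\in\hat C_n$. Otherwise apply the inequality to $Z_j=(b-\xi_j)/(2b)$ with $a=\alpha/2$. For the stated $q$, $m\beta_Q(q)\le Knq^{-1-L}/4\le\alpha/2$.

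(ii) Apply Lemma 1 to the single interval $[1,n_1]$. With A.3 it gives $\|\tilde\tau-\tau_0\|^2\le O_P(1)d_n^{2-\gamma}\rho(\tilde\tau)^\gamma$, so $\rho(\tilde\tau)=O_P(d_n)$. For the blocks in (1),
$$\xi_j(\tau)=q\{S_P(\tilde\tau)-S_P(\tau)\}+\eta_j(\tilde\tau)-\eta_j(\tau),\qquad(m-1)V(\tau)\le\sum_j\{\eta_j(\tilde\tau)-\eta_j(\tau)\}^2 .$$
Also $mq\asymp n$ and $q\rho(\tau)^\mu\le Cnd_n^{2-\gamma}\rho(\tau)^\gamma$. Multiply the inequality in (1) by $m$, and apply A.3 and Lemma 1. This gives $\|\tau-\tau_0\|^2\le O_P(1)d_n^{2-\gamma}\rho(\tau)^\gamma$ uniformly over $\tau\in\hat C_n$. Since $\gamma<2$, the result follows. ■

**Proof of Theorem 2.** We tilt $P$ exponentially on long random segments. Under polynomial mixing, rare excursions of the partial sums could dominate the exponential weight, so Steps 1 and 2 first erase them. Step 3 constructs $Q$. Steps 4 and 5 bound its mixing coefficients.

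By enlarging $L$ slightly, we may assume that $1<L<L'$ and $s\ge n^{1/(1+L)}$. The constant $c$ then affects only how large $n$ must be. Write $\beta(k)=\beta_P(k)\le C_0k^{-L'}$ and fix $L''\in(L,L')$. For an integer $J\ge5$, put
$$\kappa=\varepsilon/2,\quad A=8L',\quad M=\lceil(An\log n/\kappa)^{1/J}\rceil,\quad r_j=M^j,\quad N=r_J,$$
so that $N\sim An\log n/\kappa$. Define thresholds
$$T_j=sM^{-1/3}(\log n)^{2j}\quad(0\le j<J),\qquad T_J=\Lambda s\log n,$$
where the constant $\Lambda$ is chosen in Step 1. For large $n$ we have $M\le n^{2/J}$ and $T_0\ge n^{1/(1+L)-1/J}$. We can therefore fix $J$, depending only on $L,L',L''$, so that for large $n$
$$(2C_0+1)M^{1+L'}\le T_0^{L'-L''},\qquad5JNT_0^{-1-L''}\le M^{-2},\tag{3}$$
and so that $L_2:=L''(1-1/J)^2-1/J>L$.

Constants below do not depend on $n,g,s$ or $h$, and $o(1)$ terms are uniform in $g$ and $s$. Intervals are sets of consecutive integers.

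*Step 1: erasing large excursions.* Put $g_i^0=g(W_i)$. For $j=1,\dots,J$ in turn, call an interval $I$ *$j$-bad* if $|I|\le r_j$ and $|\sum_{i\in I}g_i^{j-1}|>T_j$. A site is *erased at level $j$* if it lies within distance $r_j$ of a $j$-bad interval. Put $g_i^j=0$ at these sites and $g_i^j=g_i^{j-1}$ elsewhere. Each sequence $g^j$ is stationary, and $g_i^j$ depends only on the $W_l$ with $|l-i|\le3r_j$.

The set erased at level $j$ is a union of intervals longer than $r_j$. So if $|I|\le r_j$, the other sites of $I$ form an interval $I'$, possibly empty, and $I'$ is not $j$-bad. Hence
$$\Big|\sum_{i\in I}g_i^j\Big|=\Big|\sum_{i\in I'}g_i^{j-1}\Big|\le T_j\qquad(|I|\le r_j).\tag{4}$$
The bound also holds for $j=0$, because $T_0\ge1$.

Let $p_j$ be the probability that a $j$-bad interval starts in $[1,r_j]$. An interval of length $m$ contains a site erased at level $j$ with probability at most $(m/r_j+4)p_j$. We prove by induction that
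$$p_j\le r_j^{-L''}1_{\{r_j>T_0\}}.\tag{5}$$
If (5) holds up to level $j$, then (3) gives
$$P(\text{some site of }[1,N]\text{ is erased at a level}\le j)\le M^{-2},\qquad N|Eg_1^j|\le T_0 .\tag{6}$$

Assume (5) below level $j$. Divide $[1,2r_j]$ into $2M$ blocks of length $r=r_{j-1}$, and let $Y_1,\dots,Y_{2M}$ be the block sums of $g^{j-1}$. By (4), (6) and the variance assumption,
$$|Y_l|\le T_{j-1},\qquad\sum_l|EY_l|\le2T_0,\qquad EY_l^2\le rs^2/n+T_{j-1}^2M^{-2}.\tag{7}$$
Split the indices into eight classes modulo 8. Within a class, the $Y_l$ depend on stretches at distance at least $r$. By (F1), outside an event of probability at most $2M\beta(r)$, they equal copies $Y_l^*$ that are independent within each class.

The sum over a $j$-bad interval starting in $[1,r_j]$ is within $2T_{j-1}$ of a sum of consecutive $Y_l$. Since $T_j/T_{j-1}\to\infty$, on the coupling event such an interval forces a centered sum of consecutive $Y_l^*$ from one class to exceed $T_j/10$ in absolute value. There are at most $32M^2\le n$ such sums. By (7) and Bernstein's inequality, each does so with probability at most
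$$2\exp\left\{-\frac{cT_j^2}{r_js^2/n+T_{j-1}T_j}\right\},$$
with $c$ absolute.

For $j<J$ we have $r_js^2/n\le T_0^2$, so the exponent is at least $(c/2)\log^2n$. For $j=J$ we have $T_{J-1}=o(s)$, so it is at least $c\Lambda^2\kappa\log n/(3A)$. Choose $\Lambda$ to make this at least $(A+2)\log n$. Then
$$p_j\le2M\beta(r_{j-1})+n^{-A}\le(2C_0+1)M^{1+L'}r_j^{-L'}.$$
If $r_j>T_0$, this gives (5) by (3). If $r_j\le T_0$, there are no $j$-bad intervals at all. The induction is complete.

*Step 2: properties of the erased sequence.* Write $\tilde g=g^J$. For $|I|\le N$ put $X_I=s^{-1}\sum_{i\in I}\tilde g_i$ and $t_I=|I|/n$. By (6), $EX_I=o(1)$. We show four further properties.

(P1) $|X_I|=o(1)$, nonrandomly, if $|I|\le N/M$.

(P2) $E\exp(\lambda_0|X_I|)\le4e^{\kappa t_I/4}$ for a constant $\lambda_0\in(0,1]$.

(P3) $\sup_{|I|\le N}\|X_I-s^{-1}\sum_{i\in I}g(W_i)\|_2=o(1)$.

(P4) The sequence $(W_i,\tilde g_i)$ has mixing coefficients $\tilde\beta(k)\le Ck^{-L''}$.

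For (P1), the equality in (4) at level $J$ and the inequality at level $J-1$ give $|X_I|\le T_{J-1}/s$.

For (P2), choose $\lambda_0\le1/(J\Lambda)$ with $8\lambda_0^2\le\kappa/4$. Let $\lambda=\pm\lambda_0$, and let $I$ start at 1. By (4), $e^{\lambda X_I}\le n^{1/J}\le M$ always. Erasure in $I$, or failure of the level $J$ coupling of Step 1, has probability at most $2M^{-2}$. These events therefore contribute at most $2/M$ to $Ee^{\lambda X_I}$.

Otherwise $X_I=s^{-1}\sum_lY_l^*+o(1)$, the sum being over the blocks contained in $I$. Use Hölder's inequality over the eight classes, the bound $e^x\le1+x+x^2$ for $|x|\le1$, and (7). This gives
$$E\exp\Big(\frac\lambda s\sum_lY_l^*\Big)\le\prod_l\big(Ee^{8\lambda Y_l/s}\big)^{1/8}\le\exp\{8\lambda^2t_I+o(1)\}.$$
Adding the bounds for the two signs proves (P2).

For (P3), put $G=s^{-1}\sum_{i\in I}g(W_i)$. By (6), $X_I=G$ outside an event of probability $M^{-2}$, and $|X_I|\le\Lambda\log n$. It is therefore enough to show that $E[G^2;|G|>\log^2n]\to0$. For $x\ge\log^2n$, use alternate blocks of length $\lfloor xs/\log^2n\rfloor$. By (F1) and Bernstein's inequality,
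$$P(|G|>x)\le CN(xs/\log^2n)^{-1-L'}+4\exp(-c\log^2n).$$
Integrate against $2x\,dx$, using $|G|\le N$ and $L'>1$. The truncated second moment is at most $CNs^{-1-L'}\log^4n+o(1)$, which tends to zero.

For (P4), let $k\ge9$, and let $j_0$ be the largest $j\le J$ with $r_j\le k/9$. The restrictions of $g^{j_0}$ to $\{i\le0\}$ and to $\{i\ge k\}$ depend on $(W_l)_{l\le k/3}$ and $(W_l)_{l\ge2k/3}$ respectively. Continue the recursion separately on each half-line, using only bad intervals contained in it.

A bad interval that erases a site $i\le0$ and is not contained in $\{i\le0\}$ also erases site 0. The same holds on the right with site $k$. By induction on the level, the separate recursions reproduce $\tilde g$ unless site 0 or site $k$ is erased at a level above $j_0$. By (5), this has probability at most $10J(k/9)^{-L''}$. So (F2) gives
$$\tilde\beta(k)\le\beta(\lfloor k/3\rfloor)+30J(k/9)^{-L''}.$$

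*Step 3: construction of $Q$, and proof of (b)–(d).* Let $0<h\le\lambda_0/(4J)$. For $|I|\le N$, let $P_I$ be the law of the whole sequence with density
$$D_I=e^{hX_I}/Z_I,\qquad Z_I=Ee^{hX_I}\ge e^{hEX_I}\ge1/2,$$
relative to $P$. For $|I|>N$ put $P_I=P$.

Place a cut between each pair of neighboring sites, independently, with probability $\theta=\kappa/n$. For each resulting segment $I$, draw an independent sequence from $P_I$ and keep its coordinates in $I$. Let $Q$ be the law of the concatenation. It is stationary, and its marginal is absolutely continuous with respect to that of $P$.

The distance from a site to the next cut is geometric with parameter $\theta$. Consequently the averages of $e^{\kappa t_I/4}$ and $t_I^{1/2}e^{\kappa t_I/4}$ over the random segments below are bounded.

Put $\bar X=X_I-EX_I$ and $\Delta=e^{h\bar X}-1-h\bar X\ge0$. Then
$$D_I-1-h\bar X=\frac{\Delta-(1+h\bar X)E\Delta}{1+E\Delta}.$$
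By (P2), $\|\Delta\|_2\le Ch^2e^{\kappa t_I/8}$ and $\|\bar X\|_2\le Ce^{\kappa t_I/8}$. Thus
$$\|D_I-1-h\bar X\|_2\le Ch^2e^{\kappa t_I/4},\qquad\|D_I-1\|_2\le Che^{\kappa t_I/4}.\tag{8}$$
With probability at least $1-\kappa$, the sites $1,\dots,n$ lie in one segment. So $\mathrm{TV}_n(P,Q)\le\kappa+Ch$, which gives (b) for small $h$.

Let $u$ be as in (d), centered so that $Pu=0$, and put $U_m=\sum_{i\le m}u(W_i)$. A given site occupies a given position in a segment of length $m$ with probability $\theta^2(1-\theta)^{m-1}$. Hence
$$Qu=\sum_{m\le N}\theta^2(1-\theta)^{m-1}E[U_m(D_{[1,m]}-1)].$$
By (8), (P3) and $\|U_m\|_2\le vm^{1/2}$,
$$\left|Qu-\frac hs\sum_{m\le N}\theta^2(1-\theta)^{m-1}\,\mathrm{Cov}\Big(U_m,\sum_{i\le m}g(W_i)\Big)\right|\le\frac{hv}{n^{1/2}}\{Ch+o(1)\}.\tag{9}$$
The covariance is at most $mvsn^{-1/2}$ in absolute value, and $\sum_{m\ge1}m\theta^2(1-\theta)^{m-1}=1$. This gives (d) for small $h$.

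For (c), take $u=g$ and $v=sn^{-1/2}$. By (F3), for $m\le N$,
$$|\mathrm{Var}\,U_m-m\sigma^2(g)|\le4\sum_k\min(k,N)\beta(k)\le CN^{(2-L)_+}=o(s^2),$$
since $(2-L)_+<2/(1+L)$ for $L>1$. Also $\sigma^2(g)\le s^2/n$, and the terms with $m>N$ contribute $o(1)$ to $\sum_mm\theta^2(1-\theta)^{m-1}$. So (9) gives
$$Qg\ge(h/s)\big[\sigma^2(g)-\{Ch+o(1)\}s^2/n\big],$$
and (c) follows for small $h$.

*Step 4: an exchange argument.* This step is in the spirit of disagreement percolation (van den Berg, 1993). Let $H_1,\dots,H_b$ be consecutive blocks of length $\ell\le N/M$. For a sequence $x$, let $x_-$ and $x_+$ be its coordinates to the left of $H_1$ and to the right of $H_b$. Let $I'\subset I$ be intervals of length at most $N$ that coincide up to the right end of $H_b$. Draw $x\sim P_I$ and $x'\sim P_{I'}$ independently. We claim that, for measurable $F$ with values in $[0,1]$,
$$|EF(x_-,x_+)-EF(x_-',x_+)|\le(15/16)^b+Cb\,\tilde\beta(\ell)^{1-1/J}e^{\kappa t_I/4}.\tag{10}$$

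Put $w_l=\exp(hX_{I\cap H_l})$, which lies in $[1/2,2]$ by (P1). Given $(x,x')$, go through $l=1,\dots,b$ and stop at $l$ with probability
$$\pi_l=\{4w_l(x)w_l(x')\}^{-1}\in[1/16,1].$$
The probability of never stopping is at most $(15/16)^b$.

Stopping at $l$ cancels the tilt on $H_l$. Precisely, the contribution of this event to the difference in (10) is $(4Z_IZ_{I'})^{-1}E_{P\otimes P}\Phi$, where
$$\Phi=\{F(x_-,x_+)-F(x_-',x_+)\}\,U(x)U(x')\,V(x)V'(x')\prod_{l'<l}(1-\pi_{l'}).$$
Here $U$ is the factor of $e^{hX_I}$ from sites to the left of $H_l$, which is the same for $I'$. The factors $V$ and $V'$ come from the sites of $I$ and $I'$ to the right of $H_l$.

Let $\omega_-,\omega_+$ be the restrictions of $(x_i,\tilde g_i(x))$ to the two sides of $H_l$. Define $\omega_-',\omega_+'$ from $x'$ in the same way. Then $\Phi$ is a function of these four elements, and it changes sign when $\omega_-$ and $\omega_-'$ are exchanged. Its mean is therefore zero under the law that makes the four independent with the same marginals.

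That law is within $2\tilde\beta(\ell)$ of their law under $P\otimes P$. Under either law, Hölder's inequality, (P2) and $4Jh\le\lambda_0$ give $E|\Phi|^J\le4e^{\kappa t_I/4}$. Hölder's inequality for the absolute difference of the two laws now gives
$$|E_{P\otimes P}\Phi|\le C\tilde\beta(\ell)^{1-1/J}e^{\kappa t_I/4}.$$
Summing over $l$ proves (10). The mirror image of (10) holds by the same proof.

*Step 5: proof of (a).* Fix $k\ge9$. Call $(W_i)_{i\le0}$ the past and $(W_i)_{i\ge k}$ the future. Let $Q'$ be constructed like $Q$, but with a cut forced just after site $\lfloor k/2\rfloor$. Under $Q'$, past and future are independent. By (F2), $\beta_Q(k)$ is at most three times the total variation distance between the laws of the pair under $Q$ and $Q'$.

Condition on the cuts. If the forced cut is new, it divides one segment $I$ into $I_1$ and $I_2$ and changes no other segment. The length of $I$ exceeds $x$ with probability at most $Ce^{-\theta x/2}$.

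If $k>N$, neither past nor future changes unless $|I|\ge k/2$. This has probability at most $Ce^{-\theta k/4}\le Ck^{-L'}$, because $\theta N/4\ge L'\log N$ and $k/\log k$ is increasing.

If $k\le N$, the event $|I|>N$ has probability at most $Ck^{-L'}$. When $|I|\le N$, take
$$\ell=\lfloor k^{1-1/J}\rfloor\le N/M,\qquad b=\lfloor k^{1/J}/3\rfloor .$$
Apply (10) with $I'=I_1$ and blocks in the left half of $[1,k-1]$. It compares the law of the pair under $P_I$ with the product of the law of the past under $P_{I_1}$ and the law of the future under $P_I$. The mirror image, with $I'=I_2$, compares the last of these with the law of the future under $P_{I_2}$. Averaging over the cuts and using (P4), we obtain
$$\beta_Q(k)\le C_1k^{-L_2}\quad\text{for all }k\ge1,$$
with $C_1$ independent of $h$ and $n$. Since $L_2>L$, this proves (a) for $k$ beyond some $k_1$ that does not depend on $h$ or $n$.

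Finally let $k\le k_1$. Condition on there being no cut inside $[0,k]$, and replace $P_I$ by $P$ on the segment that contains $[0,k]$. By (8), these two changes alter the law by at most $k_1/n+Ch$. Under the altered law, past and future are functions of the two sides of one sequence drawn from $P$ and of independent material on each side. By (F2) and (F3),
$$\beta_Q(k)\le\beta_P(k)+3(k_1/n+Ch).$$
For small $h$ and large $n$ the last term is at most $\varepsilon k_1^{-L}$. This proves (a). ■

**Proof of Lemma 2.** Put $q=n^{1/(1+L)}$ and $\ell=\lceil q\rceil$. Independently of the data, start an episode of length $\ell$ at each site with probability $\theta$, where $1-(1-\theta)^\ell=\pi$. Then $\theta\le2\pi/\ell$. Replace the observations at all covered sites by independent draws from $R$.

The resulting law $Q$ is stationary and has the stated marginal. An episode meets $[1,n]$ with probability at most $(n+\ell)\theta\le4n\pi/q\le\varepsilon$.

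The covering indicators on $\{i\le0\}$ and on $\{i\ge k\}$ are independent if $k\ge\ell$. Otherwise they share only the episodes that cover both 0 and $k$. Replacing these by an independent copy on one side shows that the mixing coefficient of the indicators is at most $2\pi\le\varepsilon q^{-L}\le\varepsilon k^{-L}$. Now apply (F3). ■

**Proof of Theorem 3.** We may take $\varepsilon<1$ and $\varepsilon\le K-\sup_kk^L\beta_P(k)$. Then the laws given by Theorem 2 and Lemma 2 belong to $\mathcal B(L,K)$. For the laws used below, $S_Q$ is continuous, by A.2 and absolute continuity in the first case and by A.2 and A.6 in the second. So $\Upsilon^*(Q)$ is nonempty.

*The term $\delta_n$.* Suppose $\delta_n\ge c'\zeta_n$ for a fixed $c'>0$, and take $\varepsilon\le c_3^2/2$. Let $h$ be given by Theorem 2. Put $\delta=\lambda\delta_n$, with $\lambda\in(0,1)$ to be chosen, and
$$g=\frac{f_{\tau_\delta}-f_{\tau_0}-P(f_{\tau_\delta}-f_{\tau_0})}{2B\delta^\mu},\qquad s=\frac{n^{1/2}\varphi(\delta)}{2B\delta^\mu}.$$
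Then $s\ge\lambda^2n\delta_n^{2-\mu}/(2B)\ge cn^{1/(1+L)}$, so Theorem 2 applies. Write $\Delta=h\varphi(\delta)n^{-1/2}$. By part (c), A.5 and A.3,
$$S_Q(\tau_\delta)-S_Q(\tau_0)\ge c_3^2\Delta/2-c_2\delta^2 .$$
Since $\Delta\ge h\lambda^{a_2-2}\delta^2$, a small fixed $\lambda$ makes the right side at least $c_3^2\Delta/4$. For $\|\tau-\tau_0\|\le\eta\delta$ with $\eta<1$, part (d) gives
$$S_Q(\tau)-S_Q(\tau_0)\le2h\varphi(\eta\delta)n^{-1/2}\le2\eta^{a_1}\Delta .$$
For a small fixed $\eta$ this is less than $c_3^2\Delta/4$. So no maximizer of $S_Q$ lies within $\eta\lambda\delta_n$ of $\tau_0$.

*The term $\zeta_n$.* Apply Lemma 2 with $\pi=\varepsilon\zeta_n^{2-\mu}/4$ and $R=R_\delta$, where $\delta=\lambda\zeta_n$. For $\|\tau-\tau_0\|\le c_4\delta$, A.3 and A.6 give
$$S_Q(\tau_\delta')-S_Q(\tau)\ge\pi c_4\delta^\mu-c_2\delta^2 .$$
This is positive for a small fixed $\lambda$. So no maximizer lies within $c_4\lambda\zeta_n$ of $\tau_0$.

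For each $n$, let $Q_n$ come from the construction for the larger term. If $\zeta_n=O(\delta_n)$ the first construction suffices, and if $\delta_n=O(\zeta_n)$ the second does. Pick $\tau_n\in\Upsilon^*(Q_n)$. Asymptotic honesty gives
$$P(\tau_0\in C_n)\ge1-\alpha-o(1),\qquad P(\tau_n\in C_n)\ge Q_n(\tau_n\in C_n)-\varepsilon\ge1-\alpha-\varepsilon-o(1).$$
When both events occur, $\operatorname{diam}C_n\ge cd_n$. ■

**Proof of Proposition 1.** A.1 and A.2 hold with $\mu=\nu=1$. By (F3) and summability of $\beta_P$, A.4 holds with $\varphi(\delta)=C\delta$. So $\delta_n\asymp n^{-1/2}$ and $\zeta_n=n^{-L/(1+L)}=O(\delta_n)$.

Let $F(\cdot|x)$ be the conditional distribution function of $u_i$. Then
$$S_P(\tau_0)-S_P(\tau)=E\int_{\max(x'\tau_0,0)}^{\max(x'\tau,0)}\{2F(t-x'\tau_0|x)-1\}\,dt .$$
The integral lies between 0 and $C|x'(\tau-\tau_0)|^2$. Choose a small $c>0$ for which $E[xx'1_{\{x'\tau_0>c\}}]$ is nonsingular. On $\{x'\tau_0>c\}$ the integral is at least $c'\min\{|x'(\tau-\tau_0)|,c\}^2$. As $x$ and $\Upsilon$ are bounded, A.3 follows.

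For a unit vector $e$, the functions $(f_{\tau_0+\delta e}-f_{\tau_0})/\delta$ are uniformly bounded and converge almost surely to $\mathrm{sign}(u)x'e\,1_{\{x'\tau_0>0\}}$. By (F3) and dominated convergence, their long-run variances converge too. So B.3 gives A.5, and Theorems 1 and 3 apply. ■

**Proof of Proposition 2.** For a regular law, A.2 holds with $\nu=1$. The difference $S_P(\tau_0)-S_P(\tau)$ is the expected integral of $|D(z|x)|$ between $-x'\tau_0$ and $-x'\tau$. So C.1–C.3 give A.3.

For A.6, fix a possible value $x_0\ne0$ of $x$ and put $\tau_\delta'=\tau_0+\delta x_0/\|x_0\|$. Under $R_\delta$ let $y=1$, let $x=x_0$, and let $z+x_0'\tau_0$ be uniform on $[-\delta\|x_0\|,-\delta\|x_0\|/2]$. Then $R_\delta f_{\tau_\delta'}=1$, while $R_\delta f_\tau=0$ for $\|\tau-\tau_0\|\le\delta/3$.

(i) If $\|\tau-\tau'\|=\delta$, the function $f_\tau-f_{\tau'}$ is bounded by 1 and is nonzero with probability at most $C\delta$. Its covariance at lag $k$ is at most $C\min\{\delta,k^{-L'}\}$ in absolute value. Summing over $k$ gives A.4 with $\varphi(\delta)^2=C\delta^{1-1/L'}$. Thus $\delta_n\asymp n^{-L'/(3L'+1)}$, and Theorem 1 applies.

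(ii) Now the covariances at lags $k\ge1$ are at most $C\min\{\delta^2,k^{-L'}\}$ in absolute value. Their sum is $O(\delta^{2-2/L'})=o(\delta)$. The variance is at most $C\delta$, and by C.3 it is at least $c\delta$ when $\tau'=\tau_0$ and $\delta$ is small. So A.4 and A.5 hold with $\varphi(\delta)=C\delta^{1/2}$, and $\delta_n\asymp n^{-1/3}$.

(iii) We make observations near the boundary persist, as in the holding chains of Doukhan, Massart and Rio (1994). For large $j$ let
$$A_j=\{2^{-j-1}<|z+x'\tau_0|\le2^{-j}\},\qquad m_j=\lceil2^{j/L'}\rceil .$$
The marginal probability $\pi_j$ of $A_j$ is of order $2^{-j}$. Treat the rest of $\mathcal W$ as one further cell, with length 1.

At each site, start a Poisson number of intervals of type $j$ and length $m_j$, with mean $\pi_j/m_j$. Give each interval an independent uniform priority, and an independent mark drawn from the marginal conditioned on $A_j$. Let $W_i$ be the mark of the interval of highest priority that covers $i$, or a fresh draw from the marginal if there is none.

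The number of type $j$ intervals covering a site is Poisson with mean $\pi_j$, so $W_i$ has the prescribed marginal. Resampling the intervals that cover both 0 and $k$ gives $\beta_P(k)\le2\sum_{m_j>k}\pi_j=O(k^{-L'})$.

An interval has highest priority at any given one of its sites with probability $1-e^{-1}>1/2$. The expected square of the number of sites it controls is therefore at least $m_j^2/4$. Conditioning on the intervals and priorities gives, for bounded $g$ and each $j$,
$$\sigma^2(g)\ge\tfrac14\pi_jm_j\,\mathrm{Var}(g\mid A_j).$$

Take $g=f_{\tau_0+\delta e}-f_{\tau_0}$ with $\|e\|=1$. Choose $\eta>0$ with $P(|x'e|\ge\eta)>0$, and $j$ with $\eta\delta/2<2^{-j}\le\eta\delta$. When $|x'e|\ge\eta$, we have $|g|=1$ almost surely on the part of $A_j$ on one side of the boundary, and $g=0$ on the other part. By C.2 and C.3, $\mathrm{Var}(g\mid A_j)\ge c$. Hence $\sigma^2(g)\ge c\delta^{1-1/L'}$. This is A.5 for the modulus in (i), and Theorem 3 applies. ■

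**Proof of Proposition 3.** (i) If $\beta_P(k)=o(k^{-L})$ then $m\beta_P(q)\to0$, so Theorem 1(i) gives validity. At a finitely dependent regular law A.4 holds with $\varphi(\delta)=C\delta^{1/2}$, and Theorem 1(ii) gives the diameter.

(ii) Suppose $C_n$ is pointwise valid and has diameter $o_P(\zeta_n)$ at all finitely dependent regular laws. We construct finitely dependent regular laws $P_j$, with parameters $\tau^j$, that converge to a law at which coverage fails.

Let $P_0$ be iid and regular, with constant $c_0$ in C.3. Put $\varepsilon_j=2^{-j}\varepsilon_0$, with $\varepsilon_0$ small. Fix a unit vector $e$ and a smooth $\psi:\mathbb R\to[0,1]$ that equals 1 on $[-1/2,1/2]$ and vanishes outside $[-1,1]$.

*Moving the parameter.* Let $p_y$ and $D$ belong to $P_j$. For $0<\delta\le\varepsilon_j^2$ put
$$\tau'=\tau^j+\delta e,\qquad a(x)=-D(-x'\tau'|x),\qquad w=\delta/\varepsilon_j .$$
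Then $|a(x)|\le C_*\delta$, where $C_*$ bounds $\|x\|\,|\partial_zD|$. Define
$$b_y(z|x)=\tfrac12\,\psi\Big(\frac{z+x'\tau^j}{w}\Big)\{C_*\delta+(2y-1)a(x)\}\ge0 .$$
Its total mass over $(y,z)$ is $\pi'=C_*\delta w\int\psi\le2C_*\delta^2/\varepsilon_j$, which does not depend on $x$. Keep the law of $x$, and replace $p_y$ by $(p_y+b_y)/(1+\pi')$. This mixes the old marginal with another law, of weight $\pi\le\pi'$. Since $\varepsilon_j|x'e|\le1/2$, the new difference of densities vanishes at $z=-x'\tau'$.

The densities and their $z$-derivatives change by $O(\varepsilon_j)$ uniformly. For small $\varepsilon_0$, these changes sum to as little as we like, and $C_*$ can be taken independent of $j$. On the strip $|z+x'\tau^0|\le c_0$, all stages then have $\partial_zD\ge c_0/2$ and $p_0+p_1\ge c_0/2$. The new boundaries and the added mass lie in the middle half of this strip, and the sign of $D$ outside the strip never changes. So each new marginal is regular with parameter $\tau'$. The limit of the marginals is regular as well.

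*Choosing the scales.* Take $\delta=\delta^{(j)}=\lambda_j\zeta_{n_j}$, with $\lambda_j>0$ so small that $2C_*\lambda_j^2/\varepsilon_j\le\varepsilon_j/4$. Then $\pi\le\varepsilon_jn_j^{-L/(1+L)}/4$. Since $P_j$ is finitely dependent and regular, we can choose $n_j>n_{j-1}$ so large that $\delta^{(j)}\le\varepsilon_j^2$ and
$$P_j\big(\tau^j\in C_{n_j},\ \operatorname{diam}C_{n_j}<\delta^{(j)}\big)\ge1-\alpha-\varepsilon_j .\tag{11}$$
Lemma 2 gives a finitely dependent law $P_{j+1}$ with the new marginal, with parameter $\tau^{j+1}=\tau^j+\delta^{(j)}e$, and with $\mathrm{TV}_{n_j}(P_j,P_{j+1})\le\varepsilon_j$.

*The limit.* The finite-dimensional laws of $P_j$ converge in total variation to those of a stationary regular law $P_\infty$, with parameter $\tau^\infty=\lim_j\tau^j$. Mixing coefficients are suprema over finite-dimensional laws, so
$$\beta_{P_\infty}(k)\le k^{-L}\sum_j\varepsilon_j1_{\{k\le n_j^{1/(1+L)}\}}=o(k^{-L}).$$
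All shifts are in the direction $e$, so $\|\tau^\infty-\tau^j\|\ge\delta^{(j)}$. By (11),
$$P_\infty(\tau^\infty\in C_{n_j})\le\alpha+\varepsilon_j+\sum_{l\ge j}\varepsilon_l\longrightarrow\alpha<1-\alpha .$$
This contradicts pointwise validity at $P_\infty$.

The last assertion follows because $L/(2L+2)\ge1/3$ exactly when $L\ge2$. ■
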